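# Time Series Segmentation in Near-Linear Time for Every Convex Loss in Fixed Dimension, up to a 1+ε Factor in the Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic Programming (DP) segments a series of $T$ samples, with a penalty $C$ per segment, by fitting a model to each of about $T^2/2$ intervals. Pruning avoids many of these fits on favorable data. It does not help when a single fit is expensive, as for piecewise linear approximation with the $L_1$ loss.

This work shows that convexity removes both obstacles. Suppose that a segment has a fixed number of parameters, ranging over a convex body, and that each sample contributes a bounded continuous convex loss. A deterministic online algorithm then segments every series with a number of single-sample loss and subgradient evaluations that is near-linear in $T$ and polynomial in $1/\varepsilon$. Its output is exactly optimal for breakpoint penalties between $(1-\varepsilon)C$ and $(1+2\varepsilon)C$. No smoothness, strong convexity, sufficient statistics or noise model is needed.

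The algorithm rereads old samples, and small memory is provably impossible: for lines with the $L_1$ loss, a one-pass algorithm that loses a constant factor $\rho$ in the penalty needs $T^{\Omega(1/\rho)}$ bits.

## 1 Introduction

To segment a time series is to divide time into intervals and describe the samples in each interval by one simple function. The quality of a segmentation $P$ with $k(P)$ segments is measured by

$$\mathrm{score}(P)=\mathrm{fit}(P)+C\,k(P),$$

where $\mathrm{fit}(P)$ is the total loss of the best functions on its segments. DP minimizes the score using $O(T^2)$ segment costs [1, 2].

Gilad-Bachrach and Verwey [3] asked for an algorithm that scales to very long series and to streams. They used the inverse triangle inequality property (ITIP), which says that splitting a segment never increases its cost, to find barriers behind which DP need not look. A closely related rule underlies PELT [4]. If a strict form of the ITIP holds on every window of length $\Delta$, their algorithm evaluates $O(T\Delta)$ costs. Two difficulties remain. The window $\Delta$ may be as long as the series. Also, as they point out, a cost need not be cheap: the $L_1$ fit of a line is a linear program.

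Other methods address special cases. Functional and convex hull pruning [5, 6] are exact and fast in practice for exponential families, where a few sums describe a segment. For scalar piecewise constant least squares, a small additive error is attainable in subquadratic time [7]. For general losses, fits can be approximated or reused, with guarantees under statistical assumptions [8, 9]. There are also schemes that approximate the fit within a factor $1+\varepsilon$ [10, 11]. On noisy data, however, the fit is of order $T$, so such a factor can hide every breakpoint. This is discussed in [12], where near-linear time is obtained for least squares at the price of a slower statistical rate.

The main result here, Theorem 1, covers all bounded continuous convex losses with a fixed number $d$ of parameters, on all data. The output $A$ satisfies

$$\mathrm{score}(A)\le \mathrm{fit}(P)+(1+\varepsilon)\,C\,k(P)\qquad\text{for every } P. \tag{1}$$

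The coefficient of the fit is exactly one. The running time is $T\varepsilon^{-2d-2}$ times four logarithmic factors, and it includes all the work of fitting. I know of no earlier subquadratic algorithm with this guarantee, even for lines with the $L_1$ loss.

The idea is that a convex loss is an affine function plus a non-negative function. The affine parts have only $d$ slopes, so time points can be sorted into a few colors within which the slopes nearly agree. Between two points of one color, the accumulated loss can essentially only grow, up to a known offset. This one-sided bound survives at corners of the loss, where no smooth approximation is available.

Two lower bounds mark the limits of the result. Theorem 2 shows that polylogarithmic memory is impossible in one pass, even if $1+\varepsilon$ in (1) is replaced by any constant. Theorem 3 shows, under the Strong Exponential Time Hypothesis (SETH), that the dependence on $d$ cannot be made polynomial.

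Several tools are borrowed. These are the ellipsoid method with shallow cuts [13], its use as a learner that makes few mistakes [14], the thinning of DP candidates by value [10], and the splitting of intervals at dyadic points. Guarantees of the form (1), and their use when $k$ is prescribed, follow the Lagrangian method of [15]. Exact optimality for a perturbed instance is the notion of a certified algorithm [16].

## 2 Basic definitions

Let $\Theta\subset\mathbb R^d$ be compact and convex, with non-empty interior. Sample $t$ defines a continuous convex loss $\ell_t:\Theta\to[0,B]$. Put

$$L(s,t;\theta)=\sum_{s<i\le t}\ell_i(\theta),\qquad \mathrm{cost}(s\to t]=\min_{\theta\in\Theta}L(s,t;\theta).$$

This cost has the ITIP. A segmentation is identified with its set of interior breakpoints, and its fit is the sum of the costs of its segments.

The algorithm knows $B$, a number $R$, and an ellipsoid $E_0\supseteq\Theta$ with $\mathrm{vol}\,E_0\le R^d\,\mathrm{vol}\,\Theta$. For a box one can take $R=\sqrt d$. A *step* is one of the following:

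- an operation on real numbers, including square roots and rounding;
- an evaluation of one loss $\ell_t$, with a subgradient, at an interior point of $\Theta$;
- a test of whether a point is interior to $\Theta$, which otherwise returns a halfspace that contains $\Theta$ and has the point on its boundary.

Throughout, $C>0$, $0<\varepsilon\le1$ and $\delta=\varepsilon C/5$.

**Definition 1.** An *$\varepsilon$-solution* consists of values $V(0)=0,V(1),\dots,V(T)$, pointers $\mathrm{prev}[t]<t$ and parameters $\theta_t\in\Theta$ such that

$$V(t)=V(\mathrm{prev}[t])+L(\mathrm{prev}[t],t;\theta_t)+C$$

and

$$V(t)\le V(s)+\mathrm{cost}(s\to t]+(1+\varepsilon)C\qquad\text{for all } s<t. \tag{2}$$

Following the pointers gives a segmentation of any prefix, together with a function for each segment.

**Lemma 1.** *The segmentation $A$ given by an $\varepsilon$-solution satisfies (1). Moreover, $A$ is exactly optimal if breakpoints in $A$ are charged $(1-\varepsilon)C$ and all other breakpoints are charged $(1+2\varepsilon)C$.*

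*Proof.* We have $\mathrm{score}(A)\le V(T)$. Summing (2) over the segments of $P$ gives (1).

The common breakpoints of $A$ and $P$ divide time into stretches. Consider a stretch $(u,v]$ with $a$ breakpoints of $A$ and $p$ breakpoints of $P$ in its interior. If $a=p=0$, the two scores agree there. Otherwise $p+1\le 2p+a$. The score of $A$ on the stretch is at most $V(v)-V(u)$, which by (2) exceeds that of $P$ by at most $\varepsilon C(p+1)$. Hence

$$\mathrm{score}(A)-\varepsilon C\,|A\setminus P|\le \mathrm{score}(P)+2\varepsilon C\,|P\setminus A|,$$

which is the second claim. □

The ITIP alone does not give a fast algorithm for (1). Take the cost $\max(0,t-s-1)$ from [3], with $C=1$, so that every segmentation has score $T$. Lowering the cost of one interval of length at least two by $1$ preserves the ITIP. For $\varepsilon<1/3$, (1) then forces the output to use that interval, and finding it takes $\Omega(T^2)$ cost queries. What the ITIP does provide is a restriction on the parameters that matter.

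**Definition 2.** An interval is *reducible* if, for some $q\ge1$, cutting it into $q+1$ non-empty pieces lowers its cost by at least $q(1+\varepsilon)C$. A parameter $\theta$ is *stable* on $(s,t]$ if

$$L(u,v;\theta)\le \mathrm{cost}(u\to v]+4C\qquad\text{for all } s\le u\le v\le t.$$

Stability passes to subintervals.

**Lemma 2.** *If $(s,t]$ is not reducible, then every minimizer $\theta$ of $L(s,t;\cdot)$ is stable on $(s,t]$.*

*Proof.* If stability fails on $(u,v]$, then $(u,v]$ is a non-empty proper subinterval, and

$$\mathrm{cost}(s\to t]=L(s,t;\theta)>\mathrm{cost}(s\to u]+\mathrm{cost}(u\to v]+\mathrm{cost}(v\to t]+4C.$$

This uses one or two cuts, and $4C\ge2(1+\varepsilon)C$. □

## 3 Accelerated DP for convex losses

Every time $m\ge0$ serves as an *anchor*. Its *reach* $n=n(m)$ is the largest power of two dividing $m+1$. The anchor is responsible for the intervals $(s,t]$ with

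$$m-n<s\le m<t\le m+n. \tag{3}$$

Every interval has a responsible anchor, namely an $m\in[s,t-1]$ of largest reach. Indeed, $m+1\pm n$ are multiples of $2n$, so neither $m-n$ nor $m+n$ lies in $[s,t-1]$. Also, $\sum_{m<T}n(m)\le T(1+\log_2T)$.

Fix an anchor $m$. Set $\lambda=\min\{1,\delta/(2nB)\}$ and, for $\theta\in\Theta$, let

$$U(\theta)=(1-\lambda)\theta+\lambda\Theta .$$

This small copy of $\Theta$ contains $\theta$ and lies in $\Theta$. By convexity,

$$L(u,v;\theta')\le L(u,v;\theta)+\delta\qquad\text{for }\theta'\in U(\theta),\quad 0\le v-u\le2n. \tag{4}$$

For an ellipsoid $E=\{c+Qx:\|x\|_2\le1\}$, write $\|g\|_E=\|Q^{\mathsf T}g\|_2$. The shallow cut step [13] states that, for $g\ne0$, the set

$$\{\theta\in E:\ \langle g,\theta-c\rangle\le \|g\|_E/(2d)\} \tag{5}$$

lies in an ellipsoid of volume at most $e^{-1/(16d)}\,\mathrm{vol}\,E$, computable in $O(d^2)$ steps. (The volume ratio is $3/4$ for $d=1$, and $\frac{d+1/2}{d+1}\big(\frac{d^2-1/4}{d^2-1}\big)^{(d-1)/2}$ otherwise.) Passing to this ellipsoid is called *cutting with $g$*, and the points of (5) are *retained*.

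A *run* is a sequence of cuts starting from $E_0$. Whenever the center is not interior to $\Theta$, the run immediately cuts with the outer normal of a separating halfspace. Such a cut retains $E\cap\Theta$. A run is *exhausted* once it has made

$$J=\lfloor16d^2\ln(R/\lambda)\rfloor+1$$

cuts in total. Its volume is then less than $\lambda^d\,\mathrm{vol}\,\Theta$. Therefore **a run whose cuts all retain some fixed $U(\theta)$ is not exhausted.**

The first use of a run is to color time points. A *scan* visits $m,m+1,\dots,m+n$ (forward) or $m,m-1,\dots,m-n+1$ (backward). It maintains one run and proceeds in phases, the first of which starts at $m$.

Suppose that the current phase started at $p$, with ellipsoid $E$, matrix $Q$ and center $c$. At the point $u$, let $G(u)$ be the running sum of the subgradients at $c$ of the samples between $p$ and $u$.

- If $\|G(u)\|_E>10dC$, the scan cuts with $G(u)$ and starts a new phase at $p=u$, resetting $G(u)$ to $0$. If the run is now exhausted, the scan stops, and $u$ and all further points stay uncolored.
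- The *color* of $u$ consists of its phase and the cell containing $Q^{\mathsf T}G(u)$ in a grid of side $\delta/\sqrt d$.
- The *offset* of $u$ is $a(u)=L(p,u;c)$ in a forward scan and $a(u)=-L(u,p;c)$ in a backward scan.

In both directions, points $u<v$ of one phase satisfy

$$a(v)-a(u)=L(u,v;c)\ge\mathrm{cost}(u\to v]. \tag{6}$$

There are at most $J$ phases. The cells used in a phase lie in a ball of radius $10dC+\delta$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. The number of colors is thus at most

$$\Gamma=J\cdot\big(O(d/\varepsilon)\big)^d .$$

The next lemma gives the one-sided bound on which the algorithm rests.

**Lemma 3.** *Let $w$ be in the range of a scan, and let $\theta$ be stable on the interval between $m$ and $w$. Then $w$ is colored. If $u<v$ lie between $m$ and $w$, ends included, and have the same color, then*

$$L(u,v;\theta')\ge a(v)-a(u)-\delta\qquad\text{for all }\theta'\in U(\theta).$$

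*Proof.* Consider a cut with a subgradient sum $G$, made no later than the visit to $w$. The sum is over an interval $(x,y]$ on which $\theta$ is stable. For $\theta'\in U(\theta)$, convexity and (4) give

$$\langle G,\theta'-c\rangle\le L(x,y;\theta')-L(x,y;c)\le L(x,y;\theta)+\delta-\mathrm{cost}(x\to y]\le5C<\frac{\|G\|_E}{2d}.$$

By induction, all cuts up to that moment retain $U(\theta)$. Hence the run is not exhausted, and $w$ is colored.

Now let $E$ and $c$ belong to the phase of $u$ and $v$. The subgradients at $c$ of the samples in $(u,v]$ sum to $g=\pm(G(v)-G(u))$. Since the two points share a cell, $\|g\|_E\le\delta$. Since $\theta'\in E$,

$$L(u,v;\theta')\ge L(u,v;c)+\langle g,\theta'-c\rangle\ge a(v)-a(u)-\delta. \qquad\square$$

The backward scan is made at time $m$, when $V(0),\dots,V(m)$ are known. It selects a few possible starting points. Call $V(s)-a(s)$ the *key* of a colored point $s$. The point is *kept* if it is the first of its color to be visited, or if its key is more than $\delta$ below the key of the most recently kept point of its color.

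**Lemma 4.** *If $m-n<s\le m$ and $\theta$ is stable on $(s,m]$, then some kept point $v\in[s,m]$ satisfies*

$$V(v)\le V(s)+L(s,v;\theta)+2\delta .$$

*If (2) holds up to time $m$, then at most $(1+10/\varepsilon)\Gamma$ points are kept.*

*Proof.* By Lemma 3, $s$ is colored. If it is kept, take $v=s$. Otherwise a kept $v>s$ of the same color satisfies $V(v)-a(v)\le V(s)-a(s)+\delta$. Lemma 3 gives $a(v)-a(s)\le L(s,v;\theta)+\delta$, which proves the first claim.

Let $v$ be the first visited point of a color, and let $u<v$ have that color. By (2) and (6), $V(v)\le V(u)+a(v)-a(u)+2C$. So no key of this color is more than $2C$ below the first one. The kept keys fall by more than $\delta$ each time, so there are at most $1+2C/\delta$ of them. □

The kept points depend only on the past, and they serve every future. It remains to fit the intervals that start at them, without refitting after each new sample.

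The forward scan advances as the samples arrive. For every kept point $v$ and every forward color, a *tracker* is created at the first time $t_0>m$ that has this color. At times $t$ of this color, it considers the convex function

$$f_t(\theta)=L(v,t;\theta)-a(t).$$

The tracker first finds a number $z_0$ with

$$\min f_{t_0}\le z_0\le\min f_{t_0}+\delta .$$

To do so, it makes a run that cuts with a subgradient of $f_{t_0}$ at each interior center, until the run is exhausted or the subgradient is zero. It takes $z_0$ to be the best value seen. This value is accurate enough: if all values exceeded $\min f_{t_0}+\delta$, then by (4) all subgradients would be non-zero and all cuts would retain $U(\theta)$ for a minimizer $\theta$.

The tracker then sets a threshold $z=z_0$ and starts a new run. At each time $t\ge t_0$ of its color, it repeats the following while the center $c$ of its run has $f_t(c)>z$:

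1. Take a subgradient $g$ of $f_t$ at $c$. If $g\ne0$, cut with $g$.
2. If $g=0$ or the run is exhausted, raise $z$ by $\delta$ and start a new run.
3. If $z>z_0+9C$, stop permanently.

When $f_t(c)\le z$, the tracker *offers* the value $V(v)+L(v,t;c)+C$. The run and the threshold carry over to the next time of the same color.

**Lemma 5.** *Let $v$ be kept, let $m<t\le m+n$, and let $\theta$ be stable on $(v,t]$. Then at time $t$ some tracker offers at most $V(v)+L(v,t;\theta)+C+3\delta$. Every tracker takes $O(d^2nJ/\varepsilon)$ steps in total.*

*Proof.* By Lemma 3, $t$ has a color. Consider the tracker of $v$ and this color, and put $z^*=f_t(\theta)$. For every time $u\in[t_0,t]$ of this color, Lemma 3 and (4) give

$$f_u(\theta')\le f_t(\theta')+\delta\le z^*+2\delta\qquad\text{for all }\theta'\in U(\theta). \tag{7}$$

In particular, $z_0\le z^*+3\delta$.

Consider a run with threshold $z\ge z^*+2\delta$. If $f_u(c)>z$ at such a time $u$, then (7) gives $\langle g,\theta'-c\rangle<0$ on $U(\theta)$. Thus $g\ne0$ and the cut retains $U(\theta)$, so this run is not abandoned by time $t$. It follows that $z\le z^*+3\delta$ up to and including time $t$.

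Stability on $(v,t_0]$ and on $(t_0,t]$, together with (6), gives

$$z^*=f_{t_0}(\theta)+\big[L(t_0,t;\theta)-a(t)+a(t_0)\big]\le(z_0+4C)+4C .$$

Since $3\delta\le C$, the tracker has not stopped. It therefore makes an offer with $f_t(c)\le z^*+3\delta$, which proves the first claim.

A tracker makes $O(1/\varepsilon)$ runs of at most $J$ cuts each. At a new center, it computes the total loss and subgradient from at most $2n$ samples. While the center is unchanged, it updates both with one evaluation per sample. □

Algorithm 1 combines these parts.

```
V(0) ← 0
for t ← 1, 2, ... do
    open the anchor t−1: scan backward and record its kept points
    for each anchor m with m < t ≤ m + n(m) do
        advance the forward scan of m to t
        if t is colored then
            for each kept point v of m do
                run the tracker of (v, color of t), creating it if it is new
    V(t) ← the smallest offer
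    prev[t], θ_t ← the kept point and the center behind that offer
```

**Algorithm 1:** DPconvex.

**Theorem 1.** *For every sequence of continuous convex losses $\ell_t:\Theta\to[0,B]$, DPconvex computes an $\varepsilon$-solution. It is deterministic, does not need to know $T$, and computes $V(t)$ before reading sample $t+1$. On the first $T$ samples it takes*

$$\big(O(d/\varepsilon)\big)^{2d+2}\;T\log^4N\quad\text{steps},\qquad N=2RT\Big(1+\frac{B}{\varepsilon C}\Big).$$

*Proof.* We prove (2) by induction on $t$, and for fixed $t$ by induction on $t-s$.

Suppose that $(s,t]$ is not reducible. By Lemma 2, it has a stable minimizer $\theta$. Apply Lemmas 4 and 5 at an anchor satisfying (3). For some kept $v\ge s$, there is an offer of at most

$$V(v)+L(v,t;\theta)+C+3\delta\le V(s)+L(s,t;\theta)+C+5\delta .$$

The right-hand side equals $V(s)+\mathrm{cost}(s\to t]+(1+\varepsilon)C$. This case includes $s=t-1$, so an offer always exists.

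Suppose that $(s,t]$ is reducible, with $q+1$ pieces. The induction hypothesis applies to each piece. Summing gives

$$V(t)-V(s)\le \mathrm{cost}(s\to t]-q(1+\varepsilon)C+(q+1)(1+\varepsilon)C,$$

which is (2).

By Lemma 4, an anchor has $O(\Gamma^2/\varepsilon)$ trackers. By Lemma 5, they take $O(d^2n\Gamma^2J/\varepsilon^2)$ steps, and this bound also covers the scans. Finally, $J=O(d^2\log N)$, and the reaches sum to $O(T\log N)$. □

## 4 Streaming data

DPconvex provides a segmentation after every sample, but it must be able to reread the past. Under the strict ITIP of [3], only the recent past is needed.

**Corollary 1.** *Suppose that every interval longer than a known $\Delta$ is reducible. Then an $\varepsilon$-solution can be computed while storing only the last $2\Delta$ samples, in $(O(d/\varepsilon))^{2d+2}\,T\log^4N_\Delta$ steps, where $N_\Delta=2R\Delta(1+B/(\varepsilon C))$.*

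*Proof.* Replace each reach by $\min\{n(m),\Delta\}$. Every interval that is not reducible still has an anchor satisfying (3). The reaches now sum to $O(T\log 2\Delta)$, and $J=O(d^2\log N_\Delta)$. □

The $(\Delta,\kappa,\nu)$ strict ITIP says that every window of length $\Delta$ can be cut into at most $\nu-1$ pieces with a gain of at least $\kappa$. A longer interval then gains $\kappa$ from at most $\nu-1$ cuts. The corollary therefore applies when $\kappa\ge(\nu-1)(1+\varepsilon)C$, and the work per sample is polylogarithmic in $\Delta$ on average.

Without such an assumption, one might hope to replace the past by a short summary, since Lemma 4 keeps so few points. This is impossible already for lines. The proof reduces from the index problem, a standard route to streaming lower bounds, and repeats the reduction at many scales.

**Theorem 2.** *Let the cost of a segment be the least $L_1$ error of a line, let $C=1$, and let $\rho\ge1$ be an integer. Suppose that a randomized algorithm reads $T$ samples once and keeps $S$ bits between samples. Suppose also that, for every series of $O(\log T)$-bit rationals, its final output $A$ satisfies, with probability at least $2/3$,*

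$$\mathrm{score}(A)\le\mathrm{fit}(P)+\rho\,k(P)\qquad\text{for every }P. \tag{8}$$

*Then $S\ge c\,T^{1/(54\rho)}-1$ for an absolute constant $c>0$. In particular, polylogarithmic memory forces $\rho=\Omega(\log T/\log\log T)$.*

*Proof.* Let $M$ be the largest positive integer for which $D=32(M+2)^2$ satisfies $D^{27\rho}\le T$. If there is none, the claim is trivial. It suffices to show that $S=\Omega(M)$.

*Violations.* Divide time into consecutive quadruples, and let $\sigma_t$ take the values $+1,-1,-1,+1$ on each. Every line $f$ has $\sum\sigma_tf(t)=0$ over a quadruple. Define the *violation* of $f$ at $t$ as $\max\{0,\sigma_t(f(t)-y_t)\}$. The $L_1$ loss of $f$ on a quadruple then equals $\sum\sigma_ty_t$ plus twice its total violation.

*The series.* Let $K=24\rho$, $w_r=D^{-r}$ and $h_r=128\rho D^r$. There are rounds $r=1,\dots,K+1$. Round $r$ occupies $(\tau_r,\tau_{r+1}]$, where $\tau_1=0$, and has $(M+1)h_r$ samples. The total length is at most $128\rho D^{K+2}\le T$.

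Each round has a string $X^r\in\{0,1\}^M$ and an index $i_r\in\{1,\dots,M\}$. Put $x_r(t)=(t-\tau_r)/h_r$, and define the lines

$$b_1=0,\qquad b_{r+1}=b_r+w_r\,(2i_rx_r-i_r^2),\qquad f^*=b_{K+2}.$$

In round $r$, with $x=x_r(t)$, set

$$y_t=b_r(t)+w_r\cdot\begin{cases}-(M^2+1)&\text{if }\sigma_t=-1,\\ x^2-\tfrac14&\text{if }\sigma_t=+1\text{ and }|x-j|\le\tfrac14\text{ for some }j\text{ with }X^r_j=1,\\ x^2+\tfrac1{16}&\text{otherwise.}\end{cases}$$

After the last round, set $y_t=f^*(t)$. All samples are $O(\log T)$-bit rationals. Call round $r$ *good* if $X^r_{i_r}=0$ and *bad* otherwise. Three facts hold in round $r$.

(a) We have $|y_t-b_r(t)|\le(M+2)^2w_r=w_{r-1}/32$, and the line $b_r-w_r$ has no violation.

(b) If the round is good, then $\sigma_t(y_t-b_{r+1}(t))\ge w_r/16$ throughout. If it is bad, then $y_t-b_{r+1}(t)\le-3w_r/16$ at the samples with $\sigma_t=+1$ and $|x-i_r|\le1/4$, of which there are at least $h_r/4$. Both statements follow from $2ix-i^2=x^2-(x-i)^2$.

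(c) We have $|f^*-b_{r+1}|\le w_r/16$. Indeed, for $r'>r$ we have $x_{r'}(t)\in[-1,0]$, so the difference is at most $(M+2)^2\sum_{r'>r}w_{r'}$.

By (b) and (c), $f^*$ has no violation in a good round.

Let $W$ be the sum of $\sigma_ty_t$ over all rounds. By (a), each quadruple contributes at most $1/8$ to $W$. Fit optimal lines to the segments of $A$, and let $\mathrm{viol}(A)$ be their total violation on those quadruples of the rounds that $A$ does not split. Fewer than $k(A)$ quadruples are split, so

$$\mathrm{score}(A)\ge W+\tfrac12k(A)+2\,\mathrm{viol}(A). \tag{9}$$

*If all rounds are good,* a single segment with the line $f^*$ has loss $W$. Then (8) and (9) give $k(A)\le2\rho$.

*If exactly one round $r\le K$ is bad,* use $b_r-w_r$ on that round and $f^*$ elsewhere. This gives loss $W$ with at most three segments, so (8) and (9) give $\mathrm{viol}(A)\le3\rho/2$. We claim that $A$ then has a breakpoint in $I_r=(\tau_r,\tau_{r+2})$.

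Otherwise one line $f$ covers rounds $r$ and $r+1$. Put $e=f-b_{r+1}$ and $w=w_r$. If $e\ge-w/8$ throughout round $r$, then by (b) the violation is at least $h_rw/64=2\rho$, which is too large. So $e(t_1)<-w/8$ at some $t_1$ in round $r$.

Let $n$ be the length of round $r+1$, which is at least eight times that of round $r$. If $e>-w/16$ somewhere in the first eighth of round $r+1$, then the slope of $e$ exceeds $w/(4n)$, and $e>w/16$ on the last eighth. Hence, on one of these two eighths, $e$ has constant sign and $|e|\ge w/16$. By (a), half of the samples there have violation at least $w/32$. Their total is at least $nw/512\ge2\rho$. This contradiction proves the claim.

*The reduction.* Draw the pairs $(X^r,i_r)$ independently and uniformly, conditioned on all rounds being good. An output satisfying (8) has breakpoints in at most $4\rho$ of the intervals $I_1,\dots,I_K$. Hence, for some fixed $r$, the probability of a breakpoint in $I_r$ is at most $4\rho/K+1/3=1/2$.

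Give Alice a uniform string $X^r$ and Bob an independent uniform index $i_r$. They draw the other pairs as above, using shared randomness. Alice runs the algorithm through round $r$, which does not require $i_r$, and sends its state. Bob finishes the series, which does not require $X^r$. He answers $1$ if the output has a breakpoint in $I_r$, and $0$ otherwise. His answer equals $X^r_{i_r}$ with probability at least $\frac12(\frac12+\frac23)=\frac7{12}$.

A one-way protocol that recovers a uniform coordinate of a uniform $M$-bit string with a constant advantage needs $\Omega(M)$ bits [17]. □

## 5 Implementation

**Particular losses.** For lines with the $L_1$ loss and data $|y_t|\le Y$, every segment with at least two samples has an optimal line through two of them. One may therefore restrict the slope to $[-2Y,2Y]$ and the intercept to $[-3YT,3YT]$, with $B=6YT$. Theorem 1 gives

$$O\Big(\varepsilon^{-6}\,T\log^4\big(2T(1+Y/(\varepsilon C))\big)\Big)$$

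steps on every such series. With bounded data and a compact convex parameter set, the theorem also covers quantile, Huber, hinge, logistic and Poisson regression on a fixed number of covariates, including lagged samples. Adding a constant to a loss to make it non-negative changes no comparison between segmentations.

**A prescribed number of segments.** Because (1) does not inflate the fit, a few extra segments match the best $k$-piece approximation to high precision. Let $\mathrm{fit}_k$ be the least fit with at most $k\le T$ segments.

**Corollary 2.** *Let $\varepsilon\le1/5$ and $\gamma>0$. Under the assumptions of Theorem 1, an approximation with at most $k'=\lceil(1+4\varepsilon)k\rceil+1$ pieces and total loss at most $\mathrm{fit}_k+\gamma$ can be found in $(O(d/\varepsilon))^{2d+2}\,T$ steps, times a polynomial in $\log(2RT(1+B/\gamma)/\varepsilon)$.*

*Proof.* With penalty $\gamma/(2k)$, the output has loss at most $\mathrm{fit}_k+\gamma$. If it has at most $k'$ pieces, we are done. With any penalty of at least $2TB$, the output has one piece. Otherwise, then, bisection on the logarithm of the penalty finds $C<\hat C\le(1+\varepsilon)C$ whose outputs satisfy $k(A)\ge k'>k(\hat A)$.

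For a segment end $x$ of $A$, use the functions of $A$ up to $x$ and those of $\hat A$ after $x$. As $x$ moves from $0$ to $T$, the number of pieces rises by at most one at a time, so it equals $k'$ for some $x$. Let $\Lambda$ be the loss of this approximation and $\hat\Lambda$ that of $\hat A$. Bound $V(x)$, for the penalty $C$, by summing (2) over the pieces of $\hat A$ up to $x$. This gives

$$\Lambda+Ck'\le\hat\Lambda+Ck(\hat A)+C+\varepsilon Ck(\hat A)\le\mathrm{fit}_k+(1+\varepsilon)^2Ck+C+\varepsilon C(k'-1).$$

Since $(1-\varepsilon)(1+4\varepsilon)\ge(1+\varepsilon)^2$, it follows that $\Lambda\le\mathrm{fit}_k$. □

**The number of parameters.** The running time is exponential in $d$. The following result of Rubinstein [18] shows that a polynomial dependence is unlikely. Under SETH, for every $\alpha>0$ there are $\eta,c>0$ such that the least Hamming distance between two sets of $n$ vectors in $\{0,1\}^{c\log n}$ cannot be approximated within a factor $1+\eta$ in time $O(n^{2-\alpha})$.

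**Theorem 3.** *Under SETH, there is no $\alpha>0$ for which (1) can be achieved in time $T^{2-\alpha}\,\mathrm{poly}(d,1/\varepsilon)$. This holds even for affine losses on $[-1,1]^d$ whose coefficients and penalty are integers of size at most $d$.*

*Proof.* Take a list of points in $\{0,1\}^d$ with Hamming diameter $D$. Repeat it $K=\lceil3/\varepsilon\rceil$ times to obtain $p_0,\dots,p_T$, and put $\ell_t(\theta)=d+\langle p_t-p_{t-1},\theta\rangle$. Then

$$\mathrm{cost}(s\to t]=d(t-s)-\|p_t-p_s\|_1 .$$

If $C\ge D$, every score is at least $dT$. If $D\ge(1+2\varepsilon)C$, let $P$ alternate between the copies of a farthest pair. By (1),

$$\mathrm{score}(A)-dT\le(2K+1)(1+\varepsilon)C-(2K-1)(1+2\varepsilon)C<0 .$$

Trying $C=1,\dots,d$ therefore determines $D$ within $2\varepsilon d+1$.

Given two sets in $\{0,1\}^b$, with $b=c\log n$, complement the vectors of the second set. Append $b$ zeros to each vector of the first set and $b$ ones to each vector of the second. The diameter of the union is $2b$ minus the original closest distance.

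For a small enough constant $\beta$, a closest distance of at most $\beta b$ can be found exactly in $\tilde O(n^{3/2})$ time by enumerating Hamming balls. For a larger distance, the additive error $4\varepsilon b+1$ gives a $(1+\eta)$-approximation once $\varepsilon$ is a small enough constant. This contradicts the quoted result, applied with $\min\{\alpha,1/2\}/2$ in place of $\alpha$. □

## 6 Conclusions

For convex models with a fixed number of parameters, segmenting a series costs only a polylogarithmic factor more than reading it, if the penalty may change by a fixed small fraction. This holds for every series, including those on which no barrier appears, and for losses without sufficient statistics. Memory behaves differently: few candidate breakpoints are needed, but in general the samples between them cannot be summarized briefly.

Exact optimization for the unperturbed penalty is not claimed. The time bounds are amortized and assume real arithmetic, and the algorithm has not been tested on data. The best exponent of $1/\varepsilon$, an algorithm matching the trade-off of Theorem 2, and a parallel version remain open.

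## References

[1] R. Bellman. On the approximation of curves by line segments using dynamic programming. *Communications of the ACM*, 4(6):284, 1961.

[2] B. Jackson, J. D. Scargle, et al. An algorithm for optimal partitioning of data on an interval. *IEEE Signal Processing Letters*, 12(2):105–108, 2005.

[3] R. Gilad-Bachrach and J. Verwey. Large scale and streaming time series segmentation and piece-wise approximation, extended version. 2016.

[4] R. Killick, P. Fearnhead, and I. A. Eckley. Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association*, 107(500):1590–1598, 2012.

[5] R. Maidstone, T. Hocking, G. Rigaill, and P. Fearnhead. On optimal multiple changepoint algorithms for large data. *Statistics and Computing*, 27:519–533, 2017.

[6] G. Romano, A. Liehrmann, P. Fearnhead, and G. Rigaill. Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762, 2026.

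[7] G. L. Miller, R. Peng, R. Schwartz, and C. E. Tsourakakis. Approximate dynamic programming using halfspace queries and multiscale Monge decomposition. In *SODA*, 2011.

[8] X. Zhang and T. Dawn. Sequential gradient descent and quasi-Newton's method for change-point analysis. In *AISTATS*, 2023.

[9] C. Qian, G. Wang, and C. Zou. Reliever: relieving the burden of costly model fits for changepoint detection. arXiv:2307.01150, 2023.

[10] S. Guha, N. Koudas, and K. Shim. Approximation and streaming algorithms for histogram construction problems. *ACM Transactions on Database Systems*, 31(1):396–438, 2006.

[11] N. Tatti. Strongly polynomial efficient approximation scheme for segmentation. arXiv:1805.11170, 2018.

[12] J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt. Fast algorithms for segmented regression. In *ICML*, 2016.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 3. Springer, 1988.

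[14] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press, 1994.

[15] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2):274–296, 2001.

[16] K. Makarychev and Y. Makarychev. Certified algorithms: worst-case analysis and beyond. In *ITCS*, 2020.

[17] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1):21–49, 1999.

[18] A. Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018.
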